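# Optimal Approximation Rates of Feedforward Networks with Arbitrary Bounded Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Hornik (1991) proved that networks with one hidden layer and any bounded nonconstant activation function are dense in $L^p(\mu)$ for every finite measure $\mu$. We determine the rates of convergence that these hypotheses imply. The error with $n$ hidden units is bounded by an explicit functional of the target at a multiple of $n^{-1/2}$, with constants independent of the dimension and of $\mu$. For absolutely continuous $\mu$ the bound is optimal for every single target: a rate holds for all such activation functions if and only if it holds for this functional. In particular, Barron's rate $n^{-1/2}$ holds for every bounded nonconstant activation function. For targets of smoothness $s<(k+1)/2$ in $k$ variables, the best rate common to all of them is $n^{-s/(k+1)}$.*

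**Keywords**—Feedforward networks, Activation function, Universal approximation, $L^p(\mu)$ approximation, Rates of approximation, Inverse theorems, $K$-functional.

## 1. INTRODUCTION

The density of networks with one hidden layer has been established under a wide range of assumptions; see Cybenko (1989), Hornik (1991), Leshno, Lin, Pinkus, and Schocken (1993), and Neufeld and Schmocker (2024). Theorem 1 of Hornik (1991) needs no information on the finite input measure $\mu$ on $R^k$ and very little on the activation function $\psi$. If $\psi$ is bounded and nonconstant, the networks are dense in $L^p(\mu)$ for $1\le p<\infty$. (The word "unbounded" in the printed statement is a misprint.) The proof is by contradiction and gives no bound on the number $n$ of hidden units.

The bounds on $n$ that we know of all require more of $\psi$. Barron (1993) obtained the error $O(n^{-1/2})$ for sigmoidal $\psi$ and targets whose Fourier transform has a finite first moment. Hornik, Stinchcombe, White, and Auer (1994) and Siegel and Xu (2020) extended this rate to activation functions satisfying decay or periodicity conditions. For bounded integrable $\psi$ without a decay condition, Siegel and Xu obtained the slower rate $n^{-1/4}$. The rates of Neufeld and Schmocker (2024) use the ridgelet transform of Sonoda and Murata (2017) and require the Fourier transform of $\psi$ to be a locally integrable function away from the origin. For targets with $s$ derivatives, Mhaskar (1996) proved the rate $n^{-s/k}$ for suitable smooth $\psi$. Recent results for analytic and for localized activation functions are due to Li, Mao, and Xu (2026) and Bi and Deng (2026).

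In this article we ask what follows from Hornik's hypotheses alone. We first give an error bound for every $\psi$, $\mu$, $p$ and target covered by his theorem. It improves the rate $n^{-1/4}$ just mentioned to $n^{-1/2}$ and removes the integrability assumption.

We then prove a converse. If $\mu$ is absolutely continuous, *there is no target for which the order of the bound can be improved*. This characterizes, for any prescribed rate, the functions that all bounded nonconstant activation functions approximate at that rate. For the classical smoothness classes, the resulting exponent is $\min\{s/(k+1),1/2\}$, in place of the familiar $s/k$.

## 2. RESULTS

Call $\psi:R\to R$ *admissible* if it is bounded, Borel measurable, and not equal to a constant Lebesgue almost everywhere. This is how "nonconstant" must be read in Hornik's theorem, since otherwise every network is almost everywhere constant. We normalize $\mu$ to be a Borel probability measure on $R^k$, take $1\le p<\infty$, and write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$.

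The best error with $n$ hidden units is

$$E_n(f,\psi)=\inf\Big\|f-\beta_0-\sum_{j=1}^n\beta_j\psi(a_j\cdot x-\theta_j)\Big\|_{p,\mu},$$

where $a_j\in R^k$ and $\beta_j,\theta_j\in R$. The output bias $\beta_0$ can be replaced by one more hidden unit.

Let $\gamma(t)=e^{-t^2}$. For $t>0$ put

$$K(f,t)=\inf\Big\{\Big\|f-\beta_0-\sum_{j=1}^N\beta_j\gamma(a_j\cdot x-\theta_j)\Big\|_{p,\mu}+t\sum_{j=1}^N|\beta_j|\Big\},$$

where the infimum is also over $N$. This is the best error of a Gaussian network of unrestricted size with a penalty on its output weights. It does not involve $\psi$. Directly from the definition,

$$K(f,\lambda t)\le\lambda K(f,t)\quad(\lambda\ge1),\qquad K(f,t)\ge t\inf_{c\in R}\|f-c\|_{p,\mu}\quad(t\le1).\tag{1}$$

The activation function will enter through a single number. Fix, once and for all, a real even Schwartz function $w$ with $\int|w|=1$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. Let

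$$b(\psi)=\sup_{a,\theta\in R}\Big|\int_R\psi(at-\theta)w(t)\,dt\Big|,\qquad Q(\psi)=\frac{\sup|\psi|}{b(\psi)}.$$

We shall see that $b(\psi)>0$ for every admissible $\psi$, so that $1\le Q(\psi)<\infty$.

**Theorem 1:** *There is an absolute constant $C$ such that, for every admissible $\psi$, all $k$, $\mu$, $p$, $n$, and every $f\in L^p(\mu)$,*

$$E_n(f,\psi)\le K\big(f,\;C\,Q(\psi)\sqrt{p/n}\,\big).$$

*Moreover, $K(f,t)\to0$ as $t\to0$.*

**Theorem 2:** *Let $\mu$ be absolutely continuous, let $f\in L^p(\mu)$, and let $(\delta_n)$ be any sequence of positive numbers. The following are equivalent.*

(a) *$E_n(f,\psi)=O(\delta_n)$ for every admissible $\psi$.*

(b) *$E_n(f,\psi)=O(\delta_n)$ for every nonconstant continuous $\psi$ that vanishes at infinity.*

(c) *$K(f,n^{-1/2})=O(\delta_n)$.*

The implied constants in (a) and (b) may depend on $\psi$. We next apply these theorems to two standard classes of targets. The first is that of Barron (1993).

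**Theorem 3:** *Let $\mu$ be concentrated on a bounded set $X$. Suppose that, on $X$,*

$$f(x)=c+\int_{R^k}\big[\cos(\omega\cdot x+\alpha(\omega))-\cos\alpha(\omega)\big]\,dF(\omega),$$

*where $\alpha$ is measurable, $F$ is a positive measure, and $C_f=\int\sup_{x\in X}|\omega\cdot x|\,dF(\omega)$ is finite. Then, with an absolute constant $C$, every admissible $\psi$ satisfies*

$$E_n(f,\psi)\le C\,Q(\psi)\,C_f\sqrt{p/n}.$$

For the second, let $f=\sum_{j\ge0}f_j$ be a standard Littlewood–Paley decomposition. Thus $\hat f_0$ is supported in $\{|\omega|\le2\}$ and $\hat f_j$ in $\{2^{j-1}\le|\omega|\le2^{j+1}\}$ for $j\ge1$. For $s>0$, the Hölder–Zygmund space $\mathcal C^s$ consists of the bounded continuous $f$ with

$$\|f\|_{\mathcal C^s}=\sup_j2^{js}\sup|f_j|<\infty.$$

For noninteger $s$ it is the usual Hölder space. For integer $s$ it contains all functions with bounded derivatives up to order $s$. Let $B$ be the closed unit ball of $R^k$, put $s_0=(k+1)/2$, and define

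$$R_n(s)=\begin{cases}n^{-s/(k+1)},&s<s_0,\\ n^{-1/2}\log(n+1),&s=s_0,\\ n^{-1/2},&s>s_0.\end{cases}$$

**Theorem 4:** *If $f\in\mathcal C^s$ is supported in $B$, then for every admissible $\psi$ and all $\mu$, $p$, $n$,*

$$E_n(f,\psi)\le C(k,s)\,Q(\psi)\sqrt p\;\|f\|_{\mathcal C^s}R_n(s).$$

*This rate is optimal for all $k$, $s$ and $p$. More precisely, let $\mu$ be uniform on $B$. There is $f\in\mathcal C^s$, supported in $B$, such that whenever $\delta_n>0$ and $R_n(s)/\delta_n$ is unbounded, some nonconstant continuous $\psi$ vanishing at infinity satisfies $\limsup_nE_n(f,\psi)/\delta_n=\infty$.*

## 3. DISCUSSION

Theorem 1 contains Theorem 1 of Hornik (1991), and its proof does not use that result. No continuity, decay or limit at infinity is asked of $\psi$. For example, $\psi$ may be the indicator of any Borel set such that neither the set nor its complement is null. The measure $\mu$ may be singular and need not have any moments. In Theorem 4, one number of hidden units suffices for a given accuracy under all input distributions, although the network itself depends on the distribution.

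By (1) and Theorem 2, the rate $n^{-1/2}$ is a ceiling. Let $\mu$ be absolutely continuous and $\delta_n=o(n^{-1/2})$. Then only constants are approximated at rate $\delta_n$ by every admissible $\psi$; even $f(x)=x$ on $[0,1]$ is not. In particular, the rate in Theorem 3 is optimal in each fixed dimension. This differs from the sigmoidal case, where Makovoz (1996) improved Barron's exponent by $1/(2k)$.

Maiorov (1999) and Maiorov and Pinkus (1999) showed that, for $k\ge2$, the *best* activation functions give the exponent $s/(k-1)$ on $L^2$ Sobolev classes. Mhaskar's theorem gives $s/k$ for the usual smooth activation functions, and we do not improve on it for those. Theorem 4 identifies the exponent for the *worst* admissible ones. For Lipschitz functions of two variables, for instance, the logistic function achieves $n^{-1/2}$, whereas boundedness and nonconstancy guarantee exactly $n^{-1/3}$.

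The activation function constructed for Theorem 2 depends on $f$, $\mu$, $p$ and $(\delta_n)$, and its error is shown to be large along a subsequence of widths. Some assumption on $\mu$ is needed there. If $\mu$ has finite support, then $E_n(f,\psi)=0$ for large $n$, while (1) still holds.

Several tools are borrowed. The sampling argument is Maurey's (Pisier, 1981), as applied to networks by Barron (1993) and in $L^p$ by Donahue, Gurvits, Darken, and Sontag (1997). Barron, Cohen, Dahmen, and DeVore (2008) use $K$-functionals for upper bounds with a fixed dictionary. We also use the reproducing formula of Calderón (1964), and the extremal role of the Gaussian is related to the minimality of the bump algebra (Meyer, 1992). The decomposition into ridge functions in Theorem 4 is the usual Radon transform argument; compare Mao, Siegel, and Xu (2024). The bounded complex products in Lemma 3 are of the kind used by Salem and Zygmund (1947). The idea of spreading a bounded oscillation thinly over many scales appears in Kahane (1969).

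Two further steps make the theorems possible. For the upper bound, averaging over dilations turns any admissible function into an integrable wavelet, with uniform constants. For the lower bound, we construct an activation function whose hidden units carry almost independent noise, for all choices of weights simultaneously. An accurate network must keep this noise small, and this limits its output weights.

### Concluding Remark

Hornik attributed universality to the architecture, and cautioned that activation functions may nevertheless differ in performance. Theorems 1 and 2 determine how much performance is common to all of them: for absolutely continuous inputs, it is the rate $K(f,n^{-1/2})$.

## 4. PROOFS

We write $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. Norms without the subscript $\mu$ refer to Lebesgue measure, and $\|\nu\|$ is the total variation of a measure $\nu$. For real $g\in C^2(R)$ with $g,g''\in L^1(R)$, put

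$$N(g)=(\|g\|_1\|g''\|_1)^{1/2}.$$

The following representation takes the place of the duality argument of Cybenko and Hornik.

**Theorem 5:** *If $\psi$ is admissible, then $b(\psi)>0$. For every $g$ as above there is a finite signed measure $\nu_g$ on $R^2$ such that*

$$g(t)=\int\psi(at-\theta)\,d\nu_g(a,\theta)\quad\text{for every }t\in R,\qquad\|\nu_g\|\le C\,\frac{N(g)}{b(\psi)},$$

*where $C$ is absolute.*

**Proof:** If $b(\psi)=0$, then $\hat w(a\,\cdot)\hat\psi=0$ as a distribution for all $a>0$. Hence $\hat\psi$ is supported at the origin, and $\psi$ is almost everywhere a polynomial. A bounded polynomial is constant, so $\psi$ is not admissible.

Replace $\psi(t)$ by $\pm\psi(a_0t-\theta_0)/b(\psi)$ with suitable $a_0\ne0$ and $\theta_0$. We may then assume that $b(\psi)=1$ and that $h=\psi*w$ satisfies $|h|\le1$ and $h(0)\ge1/2$.

Fix a nonnegative $\chi\in C_c^\infty(1,2)$ of integral one. Fix also a Schwartz function $v$ with $\hat v(\xi)=-\xi^{-2}$ for $1/2\le|\xi|\le5$. Define

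$$\Phi(t)=\int h(ct)\chi(c)\,dc=\iint\psi(ct+z)\,w(z)\chi(c)\,dz\,dc.\tag{2}$$

We have $h=(h*v)''$ and $|h*v|\le\|v\|_1$. Two integrations by parts in $c$ give

$$\Phi(t)=t^{-2}\int(h*v)(ct)\,\chi''(c)\,dc\qquad(t\ne0).$$

Since also $|\Phi|\le1$, it follows that $\|\Phi\|_1\le C$.

The function $\Phi$ is real and continuous, $\hat\Phi$ is supported in $\{1\le|\xi|\le4\}$, and $\Phi(0)\ge1/2$. By Fourier inversion and the Cauchy–Schwarz inequality,

$$c_\Phi=\int_0^\infty|\hat\Phi(\xi)|^2\,\frac{d\xi}{\xi}$$

is bounded below by a positive absolute constant.

For $r>0$ let $W_r(u)=r^{-1}\int g(t)\Phi((t-u)/r)\,dt$. Using $\Phi=(\Phi*v)''$ for the second bound, we get

$$\|W_r\|_1\le C\min\{\|g\|_1,\;r^2\|g''\|_1\},\qquad\text{hence}\qquad\int_0^\infty\|W_r\|_1\frac{dr}{r^2}\le C\,N(g).$$

Since $\hat g$ is integrable and $|\hat\Phi|$ is even, for every $t$ we have

$$\int_0^\infty\!\!\int_R\Phi\Big(\frac{t-u}r\Big)W_r(u)\,du\,\frac{dr}{r^2}=\frac1{2\pi}\int_0^\infty\!\!\int_R|\hat\Phi(r\xi)|^2\hat g(\xi)e^{i\xi t}\,d\xi\,\frac{dr}r=c_\Phi\,g(t).$$

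Substituting (2) on the left gives the representation and the bound. ∎

**Lemma 1.** *Let $\psi$ be bounded and Borel, and let $G(x)=\int\psi(a\cdot x-\theta)\,d\nu(a,\theta)$ for a finite signed measure $\nu$ on $R^{k+1}$. There is a network $G_n$ with $n$ units and output weights $\pm\|\nu\|/n$ such that*

$$\|G-G_n\|_{p,\mu}\le C\sqrt{p/n}\;\|\nu\|\sup|\psi|.$$

**Proof:** Assume $\nu\ne0$. Draw $n$ independent parameters from $|\nu|/\|\nu\|$, and give each unit the weight $\|\nu\|/n$ times the sign $d\nu/d|\nu|$ at its parameter. For each $x$, $G_n(x)$ is then an average of $n$ independent variables with mean $G(x)$, bounded by $\|\nu\|\sup|\psi|$. By Hoeffding's inequality, the $p$th moment of $|G_n(x)-G(x)|$ is at most the $p$th power of the asserted bound. Integrate with respect to $\mu$ and choose an outcome that is no worse than the average. ∎

We record a consequence. Suppose that $G(x)=c+\int g_z(y_z(x))\,d\lambda(z)$ for $\mu$-almost all $x$. Here $\lambda$ is a $\sigma$-finite positive measure, the $y_z$ are affine, the $g_z$ are as in Theorem 5, and both depend measurably on $z$. Then

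$$K(f,t)\le\|f-G\|_{p,\mu}+C_0\,t\int N(g_z)\,d\lambda(z)\tag{3}$$

with an absolute constant $C_0$. To see this, apply Theorem 5 with activation function $\gamma$ to each $g_z$. The explicit formula for $\nu_{g_z}$ is measurable in $z$, so these measures can be integrated against $\lambda$. Then apply Lemma 1 with $\gamma$ and let $n\to\infty$.

**Proof of Theorem 1:** Let $G=\beta_0+\sum\beta_j\gamma(a_j\cdot x-\theta_j)$. By Theorem 5 with $g=\gamma$, the function $G-\beta_0$ has the form required in Lemma 1, with $\|\nu\|\le C\sum_{j\ge1}|\beta_j|/b(\psi)$. Therefore

$$E_n(f,\psi)\le\|f-G\|_{p,\mu}+C\,Q(\psi)\sqrt{p/n}\,\sum_{j\ge1}|\beta_j|.$$

Taking the infimum over $G$ proves the inequality. The estimate (11) below, which uses only (3), shows that $K(f,t)\to0$ for smooth $f$ supported in $B$, whatever $\mu$ is. By rescaling, the same holds for all $f\in C_c^\infty(R^k)$. These functions are dense in $L^p(\mu)$, and $K(\cdot,t)$ is 1-Lipschitz, so the last assertion follows. ∎

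The proof of Theorem 2 needs two more lemmas. Until the end of that proof, $\mu$ is absolutely continuous. Write

$$\langle h\rangle=\int h\,d\mu,\qquad\operatorname{Cov}(h,h')=\langle hh'\rangle-\langle h\rangle\langle h'\rangle.$$

Let $\mathcal P$ be the space of nonconstant affine functions $y(x)=a\cdot x-\theta$, identified with $(R^k\setminus\{0\})\times R$. Fix a metric $d$ on its one-point compactification $\mathcal P^*=\mathcal P\cup\{\infty\}$. The sets $\mathcal P_\rho=\{y:d(y,\infty)\ge\rho\}$, $\rho>0$, are compact subsets of $\mathcal P$. For a continuous function $r$ on $R$ that vanishes at infinity, put

$$r[y]=r\circ y-\langle r\circ y\rangle\quad(y\in\mathcal P),\qquad r[\infty]=0.$$

*The map $y\mapsto r[y]$ is continuous from $\mathcal P^*$ to $L^p(\mu)$.* On $\mathcal P$ this follows from dominated convergence. A sequence tending to $\infty$ has a subsequence of one of two kinds. Either $a\to0$ and $\theta$ converges, in which case $r\circ y$ tends pointwise to a constant. Or $|(a,\theta)|\to\infty$ and $(a,\theta)/|(a,\theta)|$ converges, in which case $r\circ y\to0$ off at most one hyperplane. In both cases $r[y]\to0$.

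In particular, $\{r\circ y:y\in\mathcal P\}$ is relatively compact in $L^p(\mu)$. We shall also use two elementary facts about a relatively compact subset $H$ of real or complex $L^1(\mu)$. First, $H$ is uniformly integrable. Second, if $\mathcal U$ is relatively compact in $L^1(\mu)$ and uniformly bounded, then the set of products $H\mathcal U$ is relatively compact.

**Lemma 2.** *Let $n\ge1$ and $\rho,\zeta>0$, and let $H$ be relatively compact in complex $L^1(\mu)$. There are a real $r\in C_c^\infty(R)$ with $|r|\le1$ and a number $\rho'\in(0,\rho/2)$ with the following property.*

*Let $Y\subset\mathcal P^*$ be a finite set containing $\infty$ in which no distance lies in $(\rho',\rho)$, so that $d\le\rho'$ is an equivalence relation on $Y$. For $y\ne\infty$ in the class of $\infty$, let $X_y$ be the constant $\langle r\circ y\rangle$. For $y$ in any other class $D$, let $X_y=\cos\Theta_D$, where the $\Theta_D$ are independent uniform angles. For $y_0,\dots,y_n\in Y\setminus\{\infty\}$, not necessarily distinct, and $t_0,\dots,t_n\in[-1,1]$, put*

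$$U=\prod_{j=0}^n(1+it_j\,r\circ y_j),\qquad U^*=\mathbb E\prod_{j=0}^n(1+it_jX_{y_j}).\tag{4}$$

*Then $|\langle hU\rangle-\langle h\rangle U^*|\le\zeta$ for all $h\in H$.*

**Proof:** Let $\varphi(t)=(1+t)/(1+t^2)$. We first show that $\Psi=\sum e_j\,\varphi\circ y_j$ is nonconstant whenever the $y_j\in\mathcal P$ are distinct and the integers $e_j$ are not all zero. Restrict to a line on which the $y_j$ remain distinct and nonconstant. Two of the resulting rational functions share a complex pole only if the corresponding affine functions are opposite. Moreover,

$$e\,\varphi(t)+e'\varphi(-t)=\frac{(e+e')+(e-e')t}{1+t^2}$$

has a pole unless $e=e'=0$. Thus $\Psi$ is nonconstant. Since it is real analytic, $\nabla\Psi\ne0$ on an open set of full Lebesgue measure.

Now consider all such $\Psi$ with at most $n+1$ terms, with $|e_j|\le n+1$, and with $y_j\in\mathcal P_\rho$ at mutual distances at least $\rho$. We claim that

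$$\sup_\Psi\,\sup_{h\in H}|\langle he^{i\Lambda\Psi}\rangle|\to0\qquad(\Lambda\to\infty).\tag{5}$$

By compactness it suffices to treat a sequence along which $\Lambda\to\infty$, the $e_j$ are fixed, and the $y_j$ and $h$ converge. Call the limits $\Psi_0$ and $h_0$. Approximate $h_0\,d\mu/dx$ in $L^1(R^k)$ by a smooth function with compact support in $\{\nabla\Psi_0\ne0\}$. On this support, $|\nabla\Psi|$ is eventually bounded below and the second derivatives of $\Psi$ are bounded. One integration by parts shows that the integral of the smooth function against $e^{i\Lambda\Psi}$ is $O(1/\Lambda)$. This proves (5).

Suppose first that the $y_j$ in (4) lie in $\mathcal P_\rho$ and that any two are equal or at least $\rho$ apart. With $\cos(\Lambda\varphi)$ in place of $r$, the product $U$ is a trigonometric polynomial in the angles $\Lambda\varphi\circ y$, one for each distinct $y$. Its constant term is $U^*$, and the absolute values of its coefficients sum to at most $2^{n+1}$. By (5), we can fix $\Lambda$ so that $|\langle hU\rangle-\langle h\rangle U^*|\le2^{-n-3}\zeta$ in all these cases.

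Let $r$ be $\cos(\Lambda\varphi)$ multiplied by a smooth cutoff with values in $[0,1]$ that equals one on $[-L,L]$. As $L\to\infty$, $\mu\{|y|>L\}\to0$ uniformly for $y\in\mathcal P_\rho$. By uniform integrability, we can fix $L$ so that the error in these cases is at most $2^{-n-2}\zeta$.

In the general case, replace each $y_j$ outside the class of $\infty$ by a fixed representative of its class. For $y_j$ in the class of $\infty$, replace $r\circ y_j$ by its mean. The map $y\mapsto r\circ y$ is uniformly continuous on $\mathcal P_\rho$, and $r[y]\to0$ at $\infty$. Hence, for small enough $\rho'$, these replacements change $\langle hU\rangle$ by at most $\zeta/2$, uniformly in all the data. They do not change $U^*$. The constant factors, whose product has modulus at most $2^{n+1}$, come out of both terms, and the case already treated applies to the remaining factors. ∎

The next lemma gives a function $g$ whose units are almost uncorrelated with a prescribed compact family. Suitable bounded test functions nevertheless detect any $q$ of these units with strength of order $q^{-1/2}$.

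**Lemma 3.** *Let $n\ge1$ and $\sigma,\eta>0$, and let $H$ be relatively compact in real $L^1(\mu)$. There are a real $g\in C_c^\infty(R)$ with $|g|\le2$ and a relatively compact family $\mathcal T\subset L^1(\mu)$ of real functions bounded by $2$, such that:*

(i) *$|\operatorname{Cov}(g\circ y,h)|\le\eta$ for all $y\in\mathcal P$ and $h\in H$.*

(ii) *$|\operatorname{Cov}(T,h)|\le\eta$ for all $T\in\mathcal T$ and $h\in H$.*

(iii) *Let $Y$ consist of $\infty$ and $q$ points of $\mathcal P$, where $1\le q\le n$. Let $\tau:Y\to\{-1,0,1\}$ satisfy $\tau(\infty)=0$, and $\tau(y)=\tau(y')$ whenever $d(y,y')\le\sigma$. Then some $T\in\mathcal T$ satisfies*

$$|\operatorname{Cov}(g\circ y,T)-\kappa_q\tau(y)|\le\eta\quad(y\in Y\setminus\{\infty\}),\qquad\kappa_q=\sinh\frac1{2\sqrt q}.$$

**Proof:** Let $M$ be a large integer and $\zeta=M^{-2}2^{-(n+1)M}$. Start with $\rho_0=\sigma$ and $H_0=H\cup\{1\}$. For $j=1,\dots,M$, apply Lemma 2 to $n,\rho_{j-1},\zeta,H_{j-1}$, obtaining $r_j$ and $\rho_j$. Let $H_j$ consist of all $hU$, where $h\in H_{j-1}$ and $U$ is any product as in (4), formed with $r_j$ and arbitrary points of $\mathcal P$. This set is relatively compact and contains $H_{j-1}$. Define

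$$Z=\prod_{j=1}^M\Big(1+\frac{ir_j}{\sqrt M}\Big),\qquad g=\operatorname{Im}Z.$$

Then $g\in C_c^\infty(R)$, and every subproduct of $Z$ has modulus at most $(1+1/M)^{M/2}<2$.

Given $Y$ as in (iii), call $j$ *good* if no distance in $Y$ lies in $(\rho_j,\rho_{j-1})$. At most $n^2$ indices are not good. The subproduct $Z_Y$ over the good indices therefore satisfies $|Z-Z_Y|\le2n^2/\sqrt M$.

For each good $j$, let $U_j$ be a product as in (4), formed with $r_j$ and points of $Y$. Apply Lemma 2 repeatedly, beginning with the largest index, and use $|U_j^*|\le2^{n+1}$. This gives

$$\Big|\Big\langle h\prod_{j\text{ good}}U_j\Big\rangle-\langle h\rangle\prod_{j\text{ good}}U_j^*\Big|\le\frac1M\qquad(h\in H_0).\tag{6}$$

Below, $o(1)$ denotes a quantity tending to zero as $M\to\infty$, at a rate depending only on $n$ and $\sup_{h\in H}\|h\|_{1,\mu}$.

For (i), take $Y=\{y,\infty\}$ and $U_j=1+i\,r_j\circ y/\sqrt M$. Applying (6) to $h$ and to $1$ shows that $\operatorname{Cov}(Z_Y\circ y,h)=o(1)$. Hence $\operatorname{Cov}(g\circ y,h)=o(1)$.

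Now let $Y$ and $\tau$ be as in (iii). For good $j$, choose a representative $y_D$ in each class $D$ of the relation $d\le\rho_j$, other than the class of $\infty$. Put

$$V_j=\prod_D\Big(1+\frac{i\,\tau(y_D)\,r_j\circ y_D}{\sqrt{qM}}\Big),\qquad V=\prod_{j\text{ good}}V_j,\qquad T=\operatorname{Im}V.$$

There are at most $qM$ factors in all, so $|V|<2$. Let $\mathcal T$ be the set of all $T$ obtained in this way. It is relatively compact because $V\in H_M$. Since $V_j^*=1$, (6) gives $|\langle hT\rangle|\le1/M$ for $h\in H_0$. Thus $\langle T\rangle=o(1)$ and $\operatorname{Cov}(T,h)=o(1)$, as needed for (ii).

Finally, fix $y\in Y\setminus\{\infty\}$ and apply (6) with $h=1$ to each of the two families

$$U_j^+=\Big(1+\frac{i\,r_j\circ y}{\sqrt M}\Big)V_j,\qquad U_j^-=\Big(1+\frac{i\,r_j\circ y}{\sqrt M}\Big)\overline{V_j}.$$

Note that $\tau$ is constant on each class, because $\rho_j\le\sigma$. If $y$ is not in the class of $\infty$ at index $j$, then

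$$(U_j^\pm)^*=1\mp\frac{\tau(y)}{2M\sqrt q}.$$

If $y$ is in that class, then $\tau(y)=0$ and $(U_j^+)^*=(U_j^-)^*$. The two products $\prod(U_j^\pm)^*$ therefore coincide when $\tau(y)=0$, and otherwise they equal $\exp(\mp\tau(y)/(2\sqrt q))+o(1)$. Since $T=(V-\overline V)/(2i)$, in both cases

$$\langle(Z_Y\circ y)\,T\rangle=i\kappa_q\tau(y)+o(1).$$

Taking imaginary parts gives $\operatorname{Cov}(g\circ y,T)=\kappa_q\tau(y)+o(1)$. All three assertions follow for large $M$. ∎

**Proof of Theorem 2:** Theorem 1 and (1) show that (c) implies (a), and (a) clearly implies (b). Put $K_n=K(f,n^{-1/2})$ and suppose that $K_n/\delta_n$ is unbounded. We construct a function $\psi$ for which (b) fails. Here $f$ is not $\mu$-almost everywhere constant, so (1) gives $K_n\ge2/n$ for all large $n$.

*Construction.* Start with $A_0=n_0=\sigma_0=1$ and $H_0=\mathcal T_0=\emptyset$. At step $m\ge1$, the functions $g_1,\dots,g_{m-1}\in C_c^\infty(R)$ are known. Put $\phi_m=\sum_{j<m}2^{-j}g_j$ and make the following choices in order.

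1. Let $A_m=\max\{A_{m-1},C_0N(\phi_m)\}$. Choose $n_m>n_{m-1}$ with
$$K_{n_m}\ge2/n_m,\qquad K_{n_m}\ge22\,m\,4^mA_m\,\delta_{n_m}.$$
Put $\eta_m=8^{-m}/(100A_mn_m)$.

2. Choose a finite partition of $R^k$ into cells of positive $\mu$-measure whose conditional expectation $P_m$ satisfies $\|h-P_mh\|_{p,\mu}\le\eta_m$ for $h=f$ and for all $h=\phi_m\circ y$, $y\in\mathcal P$. This is possible because these functions form a relatively compact set in $L^p(\mu)$.

3. Choose $0<\sigma_m\le\sigma_{m-1}/2$ such that $\|\phi_m[y]-\phi_m[y']\|_{p,\mu}\le\eta_m$ whenever $y,y'\in\mathcal P^*$ and $d(y,y')\le n_m\sigma_m$.

4. Let $H_m$ consist of $H_{m-1}\cup\mathcal T_{m-1}$, the function $f$, all $\phi_m\circ y$, and the functions $\mathbf 1_I/\mu(I)$ for the cells $I$ in step 2. Apply Lemma 3 to $n_m,\sigma_m,\eta_m,H_m$, obtaining $g_m$ and $\mathcal T_m$.

The function

$$\psi=\sum_{m\ge1}2^{-m}g_m$$

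is continuous and vanishes at infinity. Since $H_m$ increases and $\eta_m$ decreases, Lemma 3(i) gives

$$|\operatorname{Cov}((\psi-\phi_m)\circ y,h)|\le\eta_m\qquad(y\in\mathcal P,\ h\in H_m).\tag{7}$$

Let $Y$, $\tau$ and $T\in\mathcal T_m$ be as in Lemma 3(iii) at step $m$. Write $\psi=\phi_m+2^{-m}g_m+(\psi-\phi_{m+1})$, and apply (ii), (iii) and (7) to the three terms, respectively. We obtain

$$\big|\langle\psi[y]\,T\rangle-2^{-m}\kappa_q\tau(y)\big|\le2\eta_m\qquad(y\in Y).\tag{8}$$

Taking $Y=\{y,\infty\}$, $\tau(y)=1$ and $m$ large shows that $\psi$ is nonconstant.

*Clusters.* Fix $l\ge1$ and put $n=n_l$. Then

$$\sum_{m\ge l}4^m\eta_m\le\frac1{100n}.\tag{9}$$

Any network with $n$ units can be written as $G=\beta_0+\sum_{j=1}^q\beta_j\,\psi\circ y_j$ with distinct $y_j\in\mathcal P$ and $1\le q\le n$, zero coefficients being allowed. Put $\varepsilon=\|f-G\|_{p,\mu}$ and $Y=\{y_1,\dots,y_q,\infty\}$. We shall show that $\varepsilon\ge l\delta_n$.

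For $m\ge l$, join two points of $Y$ if their distance is at most $\sigma_m$, and call the connected components *$m$-clusters*. They have diameter at most $n\sigma_m\le n_m\sigma_m$. They become finer as $m$ increases and are eventually singletons. Choose a representative $y_D$ in each cluster $D$, taking $\infty$ whenever $\infty\in D$. Define

$$\beta(D)=\sum_{y_j\in D}\beta_j,\qquad S_m=\sum_D|\beta(D)|,\qquad W=\max_{m\ge l}4^{-m}S_m,$$

where $D$ runs over the $m$-clusters not containing $\infty$. The maximum exists because $S_m$ is bounded.

Let $u$ map $Y$ into a normed space, with $u(\infty)=0$. Put $\Sigma_m(u)=\sum_D\beta(D)u(y_D)$, summed over the same clusters. Let $\operatorname{osc}_m(u)$ be the largest value of $\|u(y)-u(y')\|$ with $y,y'$ in a common $m$-cluster, including the cluster of $\infty$. Comparing each $(m+1)$-cluster with the $m$-cluster containing it gives

$$\|\Sigma_{m+1}(u)-\Sigma_m(u)\|\le S_{m+1}\operatorname{osc}_m(u).$$

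Summing these inequalities, we find for every $m'\ge l$ that

$$\Big\|\sum_{j=1}^q\beta_ju(y_j)-\Sigma_{m'}(u)\Big\|\le4W\sum_{m\ge m'}4^m\operatorname{osc}_m(u).\tag{10}$$

*A bound on the weights.* Let $m_0$ attain the maximum defining $W$. Set $\tau=\operatorname{sign}\beta(D)$ on each $m_0$-cluster $D$ not containing $\infty$, and $\tau=0$ on the remaining cluster. Take the corresponding $T\in\mathcal T_{m_0}$ and put $u(y)=\langle\psi[y]\,T\rangle$. By (8),

$$\Sigma_{m_0}(u)\ge(2^{-m_0}\kappa_q-2\eta_{m_0})\,4^{m_0}W,\qquad\operatorname{osc}_{m_0}(u)\le4\eta_{m_0}.$$

For $m>m_0$ we have $T\in H_m$. Splitting $\psi=\phi_m+(\psi-\phi_m)$ and using step 3, $|T|\le2$ and (7), we again get $\operatorname{osc}_m(u)\le4\eta_m$. Since $2^{m_0}\kappa_q\ge n^{-1/2}$, (9) and (10) yield

$$\operatorname{Cov}(G,T)=\sum_{j=1}^q\beta_ju(y_j)\ge W\Big(\frac1{\sqrt n}-\frac{18}{100n}\Big)\ge\frac W{2\sqrt n}.$$

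On the other hand, Lemma 3(ii) gives

$$\operatorname{Cov}(G,T)=\operatorname{Cov}(f,T)+\operatorname{Cov}(G-f,T)\le\eta_l+4\varepsilon.$$

Therefore $W\le8\sqrt n\,(\varepsilon+\eta_l)$.

*Removing the noise.* Now take $u(y)=P_l(\psi[y])\in L^p(\mu)$. For $m\ge l$, the set $H_m$ contains the normalized indicators of the cells of $P_l$. Hence (7) gives

$$\|u(y)-P_l(\phi_m[y])\|_{p,\mu}\le\eta_m.$$

Since $P_l$ is a contraction, step 3 implies $\operatorname{osc}_m(u)\le3\eta_m$. Step 2 implies $\|u(y)-\phi_l[y]\|_{p,\mu}\le2\eta_l$. Define

$$G'=\langle G\rangle+\sum_D\beta(D)\,\phi_l[y_D],$$

summed over the $l$-clusters not containing $\infty$. Since $P_lG=\langle G\rangle+\sum_j\beta_ju(y_j)$, (9) and (10) give

$$\|P_lG-G'\|_{p,\mu}\le2\eta_l4^lW+12W\sum_{m\ge l}4^m\eta_m\le W/n.$$

Thus $\|f-G'\|_{p,\mu}\le\eta_l+\varepsilon+W/n$.

Up to a constant, $G'$ is a network with activation function $\phi_l$ whose output weights have absolute sum $S_l\le4^lW$. By (3) and the bound on $W$,

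$$K_n\le\varepsilon+\eta_l+\frac Wn+\frac{A_l4^lW}{\sqrt n}\le11\cdot4^lA_l(\varepsilon+\eta_l)\le11\cdot4^lA_l\,\varepsilon+\frac1n.$$

The two conditions in step 1 now give $\varepsilon\ge l\delta_n$. As $G$ was arbitrary, $E_{n_l}(f,\psi)\ge l\,\delta_{n_l}$ for every $l$, and (b) fails. ∎

**Proof of Theorem 3:** Fix $\chi_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $L=L(\omega)=\sup_{x\in X}|\omega\cdot x|$. Frequencies with $L=0$ contribute nothing on $X$, and $F$ is $\sigma$-finite on $\{L>0\}$. For $L>0$ let

$$g_\omega(t)=\chi_0(t/L)\big[\cos(t+\alpha(\omega))-\cos\alpha(\omega)\big].$$

Then $\|g_\omega\|_1\le CL\min\{L,1\}$ and $\|g_\omega''\|_1\le C\max\{L,1\}$, so $N(g_\omega)\le CL$. On $X$ we have $f(x)=c+\int g_\omega(\omega\cdot x)\,dF(\omega)$. Hence $K(f,t)\le CtC_f$ by (3), and Theorem 1 applies. ∎

**Proof of Theorem 4:** Constants may now depend on $k$ and $s$.

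*Upper bound.* Let $\|f\|_{\mathcal C^s}=1$. We have $|f_j|\le2^{-js}$ everywhere. Since $f$ is supported in $B$ and the Littlewood–Paley kernels are dilates of Schwartz functions, also $|f_j(x)|\le C_L2^{jk}(2^j|x|)^{-L}$ for $|x|\ge2$ and every $L$. Consequently $\|(1+|x|)f_j\|_2\le C2^{-js}$.

Fourier inversion in polar coordinates gives $f_j(x)=\int_{S^{k-1}}g_{j,u}(u\cdot x)\,du$, with the real functions

$$g_{j,u}(t)=\frac1{2(2\pi)^k}\int_RF_{j,u}(r)e^{irt}\,dr,\qquad F_{j,u}(r)=|r|^{k-1}\hat f_j(ru).$$

For $k=1$, $du$ is counting measure on $\{\pm1\}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|g_{j,u}\|_1\le C(\|F_{j,u}\|_2+\|F_{j,u}'\|_2)$. For $j\ge1$,

$$\int_{S^{k-1}}\big(\|F_{j,u}\|_2^2+\|F'_{j,u}\|_2^2\big)\,du\le C2^{j(k-1)}\int_{R^k}\big(|\hat f_j|^2+|\nabla\hat f_j|^2\big)\le C2^{j(k-1-2s)}.$$

For $j=0$ the left side is bounded, because the $F_{0,u}$ are uniformly Lipschitz and supported in $[-2,2]$. Bernstein's inequality gives $\|g_{j,u}''\|_1\le4^{j+1}\|g_{j,u}\|_1$. Therefore $\int N(g_{j,u})\,du\le C2^{j(s_0-s)}$, and (3) with $G=\sum_{j\le J}f_j$ yields

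$$K(f,t)\le C\Big(2^{-Js}+t\sum_{j=0}^J2^{j(s_0-s)}\Big)\qquad(J\ge0).\tag{11}$$

Choosing $2^{Js_0}$ comparable to $\sqrt n$ gives $K(f,n^{-1/2})\le CR_n(s)$. The upper bound follows from (1) and the inequality of Theorem 1.

*Lower bound.* Let $\mu$ be uniform on $B$. By Theorem 2 it suffices to find $f$ with $K(f,n^{-1/2})\ge cR_n(s)$ for large $n$. Since $K$ increases with $p$, we take $p=1$. For $s>s_0$, any nonconstant $f$ will do, by (1). Assume $s\le s_0$.

Fix a real nonzero $\vartheta\in C_c^\infty(\{1/2<|x|<1\})$. For $j\ge1$ define the real functions

$$e_j(x)=\vartheta(x)\cos\Big(2^j|x|-\frac{(k-1)\pi}4\Big),\qquad h_j(x)=2^{j(k-1)/2}\vartheta(x)\int_{S^{k-1}}e^{i2^ju\cdot x}\,du,$$

and let $f=\sum_{m\ge1}2^{-ms}e_m$. The derivatives of $e_m$ of order $L$ are $O(2^{mL})$, so its $j$th Littlewood–Paley piece is $O(\min\{1,2^{(m-j)L}\})$. Taking $L>s$ shows that $f\in\mathcal C^s$.

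The standard asymptotic formula for the Fourier transform of the sphere gives

$$h_j(x)=c_k|x|^{-(k-1)/2}e_j(x)+O(2^{-j}),\qquad c_k>0.$$

Thus the $h_j$ are uniformly bounded, and $\int e_jh_j\,dx$ has a positive limit. For $m\ne j$, the phases $2^ju\cdot x\pm2^m|x|$ have gradient of length at least $2^{\max\{j,m\}-1}$ on the support of $\vartheta$. Repeated integration by parts gives $\int e_mh_j\,dx=O(2^{-L\max\{j,m\}})$ for every $L$. Hence $\int fh_j\,dx=(c+o(1))2^{-js}$ with $c>0$.

The function $\Omega_J=\sum_{j=1}^J2^{js_0}h_j$ is supported in $B$, and it satisfies

$$\sup|\Omega_J|\le C2^{Js_0},\qquad\int f\,\Omega_J\,dx\ge c\sum_{j=1}^J2^{j(s_0-s)}-C.\tag{12}$$

We next bound its integrals against Gaussian units. The rapid decay of $\hat\vartheta$ gives

$$|\hat h_j(\omega)|\le2^{j(k-1)/2}\int_{S^{k-1}}|\hat\vartheta(\omega-2^ju)|\,du\le C2^{-j(k-1)/2}\big(1+\big||\omega|-2^j\big|\big)^{-3}.$$

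Therefore $|\hat\Omega_J(\omega)|\le C\,\Xi(|\omega|)$, where $\Xi(r)=\sum_{j\ge1}2^j(1+|r-2^j|)^{-3}$. Separating the terms with $2^j\le2L$ from the others shows that $\int_0^L\Xi(r)\,dr\le CL$ for all $L>0$. Also $\Xi(0)<\infty$.

Now $\hat\gamma/(2\pi)$ is a Gaussian probability density, and so is a mixture of uniform densities on symmetric intervals. It follows that

$$\Big|\int\gamma(a\cdot x-\theta)\,\Omega_J(x)\,dx\Big|\le C\int_R\hat\gamma(\xi)\,\Xi(|\xi||a|)\,d\xi\le C$$

uniformly in $a$, $\theta$ and $J$. In particular $|\int\Omega_J\,dx|\le C$.

Let $G=\beta_0+\sum\beta_j\gamma(a_j\cdot x-\theta_j)$, and put $\varepsilon=\|f-G\|_{1,\mu}$ and $S=\sum_{j\ge1}|\beta_j|$. Then $|\beta_0|\le C+\varepsilon+S$, so

$$\int f\,\Omega_J\,dx\le C\,(2^{Js_0}\varepsilon+S+1).$$

Choose $2^{Js_0}$ comparable to $\sqrt n$, compare with (12), and take the infimum over $G$. For large $n$ we obtain

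$$K(f,n^{-1/2})\ge n^{-1/2}\Big(c\sum_{j=1}^J2^{j(s_0-s)}-C\Big)\ge c'R_n(s).$$

This completes the proof of Theorem 4. ∎
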